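# THE RESIDUAL OF THE PROJECTION METHOD UNDER ARBITRARY SELECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract-** The projection method for a multivalued variational inequality need not converge if the elements of the multivalued terms are selected arbitrarily. We determine how large its residual can remain when the convex set is fixed and the strongly monotone part of the operator is a gradient. Let $\xi$ and $L$ be the monotonicity and Lipschitz constants of this part, let $\delta$ measure the freedom in the selections, and let the step satisfy $\rho\le\min\{1/L,\,2\xi/L^2\}$. Then the worst upper limit of the residual is $\delta\big(\sqrt{\tfrac12\ln(1/\rho\xi)}+O(1)\big)$. The proof rests on a last-iterate inequality which is exact for the perturbed proximal method and for the perturbed gradient method with step $1/L$. We also obtain maximal $L^p$-regularity, $1<p<\infty$, for gradient flows of convex functions in Hilbert space.

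**Key words -** Multivalued variational inequality, Projection method, Arbitrary selections, Residual, Last iterate, Maximal regularity.

## 1. INTRODUCTION

Salahuddin [11] proposed a projection algorithm for a class of multivalued quasi-variational inequalities. In contrast with schemes based on Nadler's theorem [10], it prescribes no rule for choosing elements from the multivalued terms. We ask what the algorithm guarantees when this freedom is really used.

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, $N:H\times H\to H$, and $M,T:H\to2^H$ mappings with nonempty values. We seek $u\in K$, $x\in M(u)$, $y\in T(u)$ with

$$\langle N(x,y),v-u\rangle\ge0\quad\text{for all }v\in K.\tag{1.1}$$

This is the case $f=g=I$, $b=0$, $m=0$ of the problem in [11]. Moving sets are not treated here. For $\rho>0$, (1.1) is equivalent to the vanishing of the *residual*

$$\rho^{-1}\|u-\mathrm{Proj}_K[u-\rho N(x,y)]\|,$$

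and the algorithm of [11] is $u_{n+1}=\mathrm{Proj}_K[u_n-\rho N(x_n,y_n)]$.

The convergence asserted in [11] fails for arbitrary selections. If $H=K=\mathbb R$, $M(u)=\{u\}$, $T(u)=[-1,1]$, $N(x,y)=x-y$ and $\rho=1$, then $u_{n+1}=y_n$ is any sequence in $[-1,1]$. The question is therefore the following: *if the selections perturb the operator by at most $\delta$, how much larger than $\delta$ can the residual of late iterates be?*

The closest earlier work concerns methods with nonvanishing errors. For gradient-type methods, attractors, distances, objective values and the best residual along the orbit are studied in [12, 14, 15]. In the strongly convex case, the resulting objective gap $O(\delta^2/\xi)$ bounds the residual of every late iterate only by $O(\delta(\rho\xi)^{-1/2})$. For averaged nonexpansive iterations, the last-iterate bound of [4] has an error term of order $\delta\sqrt n$.

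In the gradient case we replace these powers by square roots of logarithms, and find the sharp constants (Theorems 2.1 and 2.2). Theorem 2.3 shows that the loss disappears in $\ell^p$ norms, $1<p<\infty$, for sufficiently small steps. Its limit is maximal $L^p$-regularity for convex gradient flows. This property is classical for $p=2$ [5] and for linear equations [6], and [3] gives the linear discrete theory. We know of no earlier proof for general convex functions and $p\ne2$.

Several tools are borrowed. The weights $1/(m(m+1))$ below were used by Shamir and Zhang [13] for objective values of the stochastic subgradient method. Maxima of linear functions serve as worst cases for the last iterate of subgradient methods in [8, 16]. The integration over level sets for $p>2$ is the Garsia–Neveu argument from martingale theory, see [7]. The function $E_\lambda$ in Lemma 1.5 is the classical Pasch–Hausdorff envelope, see [2].

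We use the hypotheses of [11].

**Definition 1.1 [11] -** The data $(N,M,T)$ are *admissible* with constants $\xi,\eta,\varepsilon>0$ and $\sigma,\chi\ge0$ if:

1. $N$ is $\eta$-Lipschitz in its first argument and $\sigma$-Lipschitz in its second;
2. $M$ and $T$ are $\varepsilon$- and $\chi$-Lipschitz for the Hausdorff distance;
3. $\langle N(x_1,y)-N(x_2,y),u_1-u_2\rangle\ge\xi\|u_1-u_2\|^2$ whenever $x_i\in M(u_i)$ and $y\in H$.

**Lemma 1.1 (cf. [9]) -** For admissible data and fixed $y$, the set $N(M(u),y)$ consists of one point $G_y(u)$. The mapping $G_y$ is $\xi$-strongly monotone and $\eta\varepsilon$-Lipschitz.

**Proof-** Let $x,x'\in M(u)$ and $d=N(x,y)-N(x',y)$. Choose $x_t\in M(u+td)$ with $x_t\to x'$ as $t\downarrow0$. Then $\langle N(x_t,y)-N(x,y),d\rangle\ge0$, and the limit gives $d=0$. The other assertions follow from Definition 1.1.

It is convenient to study a more general scheme. Let $\psi:H\to\mathbb R$ be convex with $L$-Lipschitz gradient $G$, and let $j:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Put $E=\psi+j$ and $\theta=\rho L$. Given errors $w_k\in H$, define

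$$u_k=(I+\rho\,\partial j)^{-1}\big[u_{k-1}-\rho G(u_{k-1})+\rho w_k\big],\qquad k\ge1.\tag{1.2}$$

When $j$ is the indicator function of $K$, the resolvent is $\mathrm{Proj}_K$. Put $a_k=G(u_k)-G(u_{k-1})$ and define $z_k$ by

$$u_{k-1}-u_k=\rho\,(z_k-w_k-a_k).\tag{1.3}$$

Then (1.2) says exactly that $z_k\in G(u_k)+\partial j(u_k)=\partial E(u_k)$. Whenever $z_0$ occurs, it denotes a given element of $\partial E(u_0)$. If $G=0$, we take $L=\theta=0$ and omit the terms containing $1/L$ or $1/\theta$.

**Lemma 1.2 [2] -** If $z\in\partial E(u)$, then for every $v\in H$,

$$E(v)\ge E(u)+\langle z,v-u\rangle+\frac1{2L}\|G(v)-G(u)\|^2.\tag{1.4}$$

If also $G$ is $\xi$-strongly monotone and $\theta\le1$, then $E(u)-\min E\le\|z\|^2/(2\xi)$, and $I-\rho G$ is $(1-\rho\xi)$-Lipschitz.

**Lemma 1.3 -** For $0\le s<n$, with all sums taken over $s<k\le n$,

$$2\sum\langle z_k-z_s,\,z_k-w_k-a_k\rangle+\frac1\theta\Big(\sum\|a_k\|^2+\Big\|\sum a_k\Big\|^2\Big)\le0.\tag{1.5}$$

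**Proof-** Apply (1.4) to $(u,z,v)=(u_k,z_k,u_{k-1})$ for $s<k\le n$, and to $(u_s,z_s,u_n)$. On adding, the values of $E$ cancel and the inner products sum to $\sum\langle z_k-z_s,u_{k-1}-u_k\rangle$. Multiply by $2/\rho$ and use (1.3).

**Lemma 1.4 -** Let $Z_1,\dots,Z_{n+1}\in H$, $d_m=Z_m-Z_{m+1}$ and $P_i=\sum_{m=i}^n d_m/m$. Then

$$2\sum_{i=1}^n\langle P_i,Z_i\rangle=\|Z_1\|^2-\|Z_{n+1}\|^2+\sum_{i=1}^n(2i-1)\|P_i\|^2.$$

**Proof-** Since $\sum_{i\le m}Z_i=mZ_{m+1}+\sum_{l\le m}l\,d_l$, the left side equals

$$2\sum_m\langle d_m,Z_{m+1}\rangle+2\sum_{l\le m}\frac lm\langle d_l,d_m\rangle.$$

Using $2\langle d_m,Z_{m+1}\rangle=\|Z_m\|^2-\|Z_{m+1}\|^2-\|d_m\|^2$, we rewrite this as

$$\|Z_1\|^2-\|Z_{n+1}\|^2+\sum_{l,m=1}^n\frac{\min(l,m)^2}{lm}\langle d_l,d_m\rangle.$$

The identity $\min(l,m)^2=\sum_{i\le\min(l,m)}(2i-1)$ gives the result.

**Lemma 1.5 -** Suppose that $E$ attains its minimum, and let $E^*$ be its conjugate. For $\lambda>0$ put

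$$E_\lambda(u)=\max_{\|q\|\le\lambda}\{\langle q,u\rangle-E^*(q)\}.$$

Then $\min E\le E_\lambda\le E$. For each $z\in\partial E(u)$ there is $q\in\partial E_\lambda(u)$ with

$$\|q\|=\min(\|z\|,\lambda),\qquad\langle q,z\rangle\ge\|q\|^2.$$

**Proof-** The bounds follow from $E^*(0)=-\min E$ and Fenchel's inequality. By weak compactness, the maximizers form a nonempty closed convex set $Q$, and each of them is a subgradient of $E_\lambda$ at $u$.

The point $z$ maximizes the concave function $\langle\cdot,u\rangle-E^*$ on all of $H$. If $\|z\|\le\lambda$, take $q=z$. Otherwise let $q$ be the point of $Q$ nearest to $z$. A point of the segment $(q,z]$ with norm at most $\lambda$ would belong to $Q$, by concavity, and would be nearer to $z$. Hence $\|q+t(z-q)\|>\lambda$ for $0<t\le1$. Letting $t\downarrow0$ gives $\|q\|=\lambda$ and $\langle q,z-q\rangle\ge0$.

The last lemma constructs the worst orbit. Write

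$$S_n=1+\frac13+\dots+\frac1{2n-1},\qquad\text{so that}\quad S_n\ge\tfrac12\ln(2n+1).$$

**Lemma 1.6 -** Let $n\ge1$ and $\rho,\delta>0$. There are a function $h\ge0$ on $\mathbb R^n$, which is a maximum of finitely many linear functions, and vectors $v_k$, $z_k\in\partial h(v_k)$ $(0\le k\le n)$ and $w_k$ $(1\le k\le n)$ such that

$$v_{k-1}-v_k=\rho(z_k-w_k),\qquad \|w_k\|=\delta,\qquad\|v_k\|\le\rho n\delta,$$

$$v_0=v_n=z_0=0,\qquad\|z_n\|^2=\delta^2S_n.$$

**Proof-** Put $\beta_m=\delta^2/(2m-1)^2$ for $m\le n$, and $\beta_{n+1}=0$. Take orthogonal vectors $d_1,\dots,d_n$ with $\|d_m\|^2=m^2(\beta_m-\beta_{m+1})$. For $1\le i\le n+1$ define

$$Z_i=\sum_{m=i}^nd_m,\qquad W_i=(2i-1)\sum_{m=i}^n\frac{d_m}m,\qquad V_i=(i-1)\sum_{m=i}^n\Big(1-\frac{i-1}m\Big)d_m.$$

Then $V_1=V_{n+1}=Z_{n+1}=0$. For $i\le n$, comparison of coefficients gives $V_{i+1}-V_i=Z_i-W_i$, and orthogonality gives $\|W_i\|^2=(2i-1)^2\beta_i=\delta^2$. Summation by parts yields

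$$\|Z_i\|^2=i^2\beta_i+\sum_{m>i}(2m-1)\beta_m\le\delta^2\Big(1+\frac{n-i}{2i}\Big)\le\frac{n\delta^2}i.$$

In particular, $\|Z_1\|^2=\delta^2S_n$ and $\|V_i\|\le i\|Z_i\|\le n\delta$.

Let $h(v)=\max_{1\le l\le n+1}\langle Z_l,v\rangle$. The vector $V_i$ is a nonnegative combination of $d_i,\dots,d_n$, so the maximum defining $h(\rho V_i)$ is attained at $l=i$. Thus $Z_i\in\partial h(\rho V_i)$. Take $(v_k,z_k,w_k)=(\rho V_i,Z_i,W_i)$ with $i=n+1-k$.

## 2. MAIN RESULT

We first estimate the last iterate of (1.2), and then apply the estimate to the following algorithm.

**Algorithm 2.1 [11]-** Start from any $u_0\in H$. At step $n$, choose $x_n\in M(u_n)$ and $y_n\in T(u_n)$ arbitrarily, and set

$$u_{n+1}=\mathrm{Proj}_K[u_n-\rho N(x_n,y_n)].$$

The residual of $(u_n,x_n,y_n)$ is $r_n=\|u_{n+1}-u_n\|/\rho$.

**Theorem 2.1-** Let $\{u_k\}$ satisfy (1.2) with $\theta\le1$.

(i) For every $n\ge1$,

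$$\|z_n\|^2\le\|z_0\|^2+\sum_{i=1}^nc_i\|w_{n+1-i}\|^2,\tag{2.1}$$

where $c_1=3/(3-2\theta)$ and $c_i=1/((2-\theta)i-1)$ for $i\ge2$.

(ii) If $G=0$ or $j=0$, then

$$\|z_n\|^2\le\|z_0\|^2+\|w_n\|^2+\frac{\|w_{n-1}\|^2}3+\dots+\frac{\|w_1\|^2}{2n-1}.\tag{2.2}$$

(iii) For all $n\geq 1$ and $\rho,\delta>0$, equality in (2.2) occurs in $H=\mathbb R^n$ with $z_0=0$ and all $\|w_k\|=\delta$. It occurs both for $G=0$, and for $j=0$ with $\theta=1$.

**Proof-** (i) Reverse the indices, writing $Z_i,W_i,A_i$ for $z_k,w_k,a_k$ with $k=n+1-i$. Put

$$\mu_m=\frac1{m(m+1)}\quad(m<n),\qquad\mu_n=\frac1n.$$

Then $\sum_{m\ge i}\mu_m=1/i$. Hence, in the notation of Lemma 1.4,

$$\sum_{m\ge i}\mu_m(Z_i-Z_{m+1})=P_i.$$

Multiply (1.5), taken with $s=n-m$, by $\mu_m$ and sum over $m$. Discard the term $\|\sum a_k\|^2$ except when $m=1$, where $\mu_1\ge1/2$. We obtain

$$2\sum_i\langle P_i,Z_i-W_i-A_i\rangle+\sum_i\frac{\|A_i\|^2}{t_i}\le0,$$

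where $t_1=2\theta/3$ and $t_i=\theta i$ for $i\ge2$. Now $2\langle P_i,A_i\rangle-\|A_i\|^2/t_i\le t_i\|P_i\|^2$, and $2i-1-t_i=1/c_i>0$. By Lemma 1.4,

$$\|Z_1\|^2-\|Z_{n+1}\|^2\le\sum_i\Big(2\langle P_i,W_i\rangle-\frac{\|P_i\|^2}{c_i}\Big)\le\sum_ic_i\|W_i\|^2.$$

(ii) For $G=0$ this is (i) with $\theta=0$. For $j=0$ we have $a_k=z_k-z_{k-1}$, and therefore

$$2\sum_{s<k\le n}\langle z_k-z_s,a_k\rangle=\sum_{s<k\le n}\|a_k\|^2+\Big\|\sum_{s<k\le n}a_k\Big\|^2.$$

Since $\theta\le1$, inequality (1.5) remains true with every $a_k$ deleted. The proof of (i) then applies with $t_i=0$.

(iii) For $G=0$, use Lemma 1.6 with $j=h$ and $u_k=v_k$. For $j=0$, let $\psi$ be the Moreau envelope of $h$ with parameter $\rho$. Its gradient $G=\rho^{-1}(I-(I+\rho\partial h)^{-1})$ is $1/\rho$-Lipschitz. The points $u_k=v_k+\rho z_k$ satisfy $G(u_k)=z_k$ and

$$u_k=v_{k-1}+\rho w_k=u_{k-1}-\rho G(u_{k-1})+\rho w_k,$$

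which is (1.2).

We can now answer the question of Section 1.

**Theorem 2.2-** Let $(N,M,T)$ be admissible with $\sigma\chi<\xi$, and put $L=\eta\varepsilon$. Let $(u^*,x^*,y^*)$ solve (1.1). Assume that $G_{y^*}$ is a gradient and that $D=\sup_{y\in T(u^*)}\|y-y^*\|$ is finite. For $0<\rho\le1/L$ put

$$\delta=\frac{\xi\sigma D}{\xi-\sigma\chi},\qquad\Lambda=\ln\frac1{\rho\xi}.$$

(i) Every sequence generated by Algorithm 2.1 satisfies

$$\limsup_{n\to\infty}r_n\le\delta\Big(\sqrt{\frac{\Lambda}{2-\rho L}}+5\Big).\tag{2.3}$$

If also $\rho\le2\xi/L^2$, which the step condition of [11] implies, then

$$\limsup_{n\to\infty}r_n\le\delta\big(\sqrt{\Lambda/2}+6\big).\tag{2.4}$$

(ii) Conversely, let $\delta,\xi,\rho>0$ with $\rho\xi\le e^{-2}$. There are finite-dimensional data satisfying these hypotheses, with $L=\xi$, $K$ a polyhedral cone and $T$ a constant ball, for which Algorithm 2.1 has a periodic orbit with

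$$\limsup_{n\to\infty}r_n\ge\delta\big(\sqrt{\Lambda/2}-3\big).\tag{2.5}$$

**Proof-** (i) By Lemma 1.1, the algorithm is (1.2) with $G=G_{y^*}$, with $j$ the indicator function of $K$, and with

$$w_{n+1}=N(x_n,y^*)-N(x_n,y_n).$$

We have $\|w_{n+1}\|\le\sigma(D+\chi\|u_n-u^*\|)$. Since $u^*=\mathrm{Proj}_K[u^*-\rho G(u^*)]$, Lemma 1.2 gives

$$\|u_{n+1}-u^*\|\le\big(1-\rho(\xi-\sigma\chi)\big)\|u_n-u^*\|+\rho\sigma D.$$

Hence $\limsup\|u_n-u^*\|\le\delta/\xi$, and so $\limsup\|w_n\|\le\delta$.

We next show that $\|z_k\|$ is of order $\delta$ at least once in every late block of $\ell=\lceil1/(\rho\xi)\rceil$ steps. Put $e_k=E(u_k)-\min E$, which is finite for $k\ge1$. From (1.3), (1.4) and $\theta\le1$,

$$\frac{e_{k-1}-e_k}\rho\ge\Big(1-\frac\theta2\Big)\|z_k\|^2-\|z_k\|\|w_k\|\ge\frac14\|z_k\|^2-\|w_k\|^2.\tag{2.6}$$

As $\|z_k\|^2\ge2\xi e_k$, it follows that $(1+\rho\xi/2)e_k\le e_{k-1}+\rho\|w_k\|^2$. Thus $\limsup e_k\le2\delta^2/\xi$. Summing (2.6) over $n-\ell<k\le n$, we find an index $s$ in this range with

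$$\|z_s\|^2\le\frac{4e_{n-\ell}}{\rho\ell}+4\delta^2+o(1)\le12\delta^2+o(1)\qquad(n\to\infty).$$

We have $c_1\le3$ and $c_i\le1/((2-\theta)(i-1))$ for $i\ge2$, so that

$$\sum_{i\le m}c_i\le4+\frac{\ln m}{2-\theta}\qquad(m\geq 1).$$

If $s<n$, apply (2.1) to the orbit starting at $u_s$. Since $n-s<e^\Lambda$, in all cases

$$\limsup\|z_n\|^2\le\delta^2\Big(16+\frac\Lambda{2-\theta}\Big).$$

Finally, $z_n-G(u_n)$ is normal to $K$ at $u_n$, so $u_n=\mathrm{Proj}_K[u_n-\rho G(u_n)+\rho z_n]$. Nonexpansiveness of the projection gives $r_n\le\|z_n-w_{n+1}\|$, and (2.3) follows.

If $\rho\le2\xi/L^2$, then $\theta\le\sqrt2\,e^{-\Lambda/2}$. Hence

$$\frac\Lambda{2-\theta}\le\frac\Lambda2(1+\theta)\le\frac\Lambda2+1,$$

which gives (2.4).

(ii) Here $\Lambda\ge2$. Apply Lemma 1.6 with $n=\lfloor e^\Lambda/\Lambda\rfloor$, and with $\delta'=\delta/(1+2/\Lambda)$ in place of $\delta$. For a small $\tau>0$ let

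$$H=\mathbb R^n\times\mathbb R,\qquad K=\{(v,t):t\ge\tau h(v)\},$$

$$M(u)=\{u\},\qquad T(u)=\{y:\|y\|\le\delta\},\qquad N(x,y)=\xi x+(0,1/\tau)-y.$$

These data are admissible with $\eta=\xi$, $\varepsilon=\sigma=1$ and $\chi=0$. Since $h\ge0$, the triple $(0,0,0)$ solves (1.1). Moreover, $G_0$ is a gradient and $D=\delta$.

Put $u_k=(v_k,\tau h(v_k))$ for $0\le k\le n$, and

$$y_{k-1}=\frac{u_k-u_{k-1}}\rho+\xi u_{k-1}+(z_k,0)\qquad(1\le k\le n).$$

The first component of $y_{k-1}$ is $w_k+\xi v_{k-1}$. Its norm is at most

$$\delta'(1+\rho\xi n)\le\delta'(1+1/\Lambda)<\delta.$$

The second component tends to $0$ with $\tau$. We may therefore fix $\tau$ so that $y_{k-1}\in T(u_{k-1})$ for all $k$. Then

$$u_{k-1}-\rho N(u_{k-1},y_{k-1})=u_k+\rho\,(z_k,-1/\tau).$$

The vector $(z_k,-1/\tau)$ is normal to $K$ at $u_k$, because $z_k\in\partial h(v_k)$. Thus $u_0,\dots,u_n$ is an orbit of Algorithm 2.1, and it can be repeated periodically since $u_0=u_n=0$.

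In the last step of each period the residual is at least $\|z_n-w_n\|\ge\delta'(\sqrt{S_n}-1)$. Also $2S_n\ge\Lambda-\ln\Lambda$, so $\sqrt{S_n}\ge\sqrt{\Lambda/2}\,(1-\Lambda^{-1}\ln\Lambda)$. Consequently

$$\frac{r_{n-1}}\delta\ge\sqrt{\frac\Lambda2}-1-\frac{2+\ln\Lambda}{\sqrt{2\Lambda}}\ge\sqrt{\frac\Lambda2}-3,$$

which proves (2.5).

**Remark 2.1-** The example in (ii) has condition number $L/\xi=1$. Thus, in the worst case over constraint sets, the residual is unbounded as $\rho\to0$ even for perfectly conditioned operators. Replacing $y_n$ by any other element of $T(u_n)$ changes the residual in this example by at most $2\delta$.

**Remark 2.2-** The gradient hypothesis cannot be omitted. Let $H=K=\mathbb C$, take $M$ and $T$ as in (ii), and let $N(x,y)=\zeta x-y$ with $\operatorname{Re}\zeta=\xi<L=|\zeta|$. Take $\rho=\xi/L^2$ and $u_0\neq0$, and choose $y_n$ of modulus $\delta$ in the direction of $(1-\rho\zeta)u_n$. Then $|u_{n+1}|=\sqrt{1-\rho\xi}\,|u_n|+\rho\delta$, so $\lim|u_n|\ge\delta/\xi$. Hence

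$$\liminf r_n\ge\delta\,(L/\xi-1)=\delta\big((\rho\xi)^{-1/2}-1\big).$$

The next theorem shows that large residuals are rare. For a sequence $(z_k)$ and fixed $n$, write $\|z\|_p=(\sum_{k=1}^n\|z_k\|^p)^{1/p}$. Put

$$C_p=\frac p{2(p-1)}\quad(1<p\le2),\qquad C_p=\sqrt{\frac p2}\quad(2\le p<\infty).$$

**Theorem 2.3-** Let $\{u_k\}$ satisfy (1.2), where $u_0$ minimizes $E$. Then for every $n$,

$$\|z\|_p\le\frac{C_p}{\sqrt{1-\theta}}\,\|w\|_p\qquad\text{if }2\le p<\infty\text{ and }\theta<1,\tag{2.7}$$

$$\|z\|_p\le\frac{C_p}{1-(1+C_p)\theta}\,\|w\|_p\qquad\text{if }1<p<2\text{ and }(1+C_p)\theta<1.\tag{2.8}$$

**Proof-** Take $z_0=0$. For $d=z_k-z_s$ we have

$$2\langle d,z_k\rangle=\|z_k\|^2-\|z_s\|^2+\|d\|^2,$$

$$\|d\|^2-2\langle d,w_k+a_k\rangle+\frac{\|a_k\|^2}\theta\ge(1-\theta)\|d\|^2-2\langle d,w_k\rangle\ge-\frac{\|w_k\|^2}{1-\theta}.$$

Hence Lemma 1.3 gives, for all $s<t$,

$$\sum_{s<k\le t}\big(\|z_k\|^2-\|z_s\|^2\big)\le\frac1{1-\theta}\sum_{s<k\le t}\|w_k\|^2.$$

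For $\lambda\ge0$, split $J_\lambda=\{1\le k\le n:\|z_k\|^2>\lambda\}$ into maximal blocks $\{s+1,\dots,t\}$ of consecutive indices. For each block, $\|z_s\|^2\le\lambda$. Therefore

$$\sum_{k\in J_\lambda}\big(\|z_k\|^2-\lambda\big)\le\frac1{1-\theta}\sum_{k\in J_\lambda}\|w_k\|^2.$$

For $p=2$, take $\lambda=0$. For $p>2$, multiply by $\lambda^{p/2-2}$ and integrate over $(0,\infty)$ to obtain

$$\sum\|z_k\|^p\le\frac p{2(1-\theta)}\sum\|z_k\|^{p-2}\|w_k\|^2.$$

Hölder's inequality gives (2.7).

Now let $1<p<2$ and $\tilde w_k=w_k+a_k$. For $\lambda>0$, let $q_k\in\partial E_\lambda(u_k)$ correspond to $z_k$ as in Lemma 1.5. Then

$$\rho\sum\langle q_k,z_k-\tilde w_k\rangle=\sum\langle q_k,u_{k-1}-u_k\rangle\le E_\lambda(u_0)-E_\lambda(u_n)\le0.$$

It follows that

$$\sum\min(\|z_k\|,\lambda)^2\le\sum\min(\|z_k\|,\lambda)\,\|\tilde w_k\|.$$

Multiply by $\lambda^{p-3}$ and integrate over $(0,\infty)$:

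$$\frac2{p(2-p)}\sum\|z_k\|^p\le\frac1{(p-1)(2-p)}\sum\|z_k\|^{p-1}\|\tilde w_k\|.$$

Thus $\|z\|_p\le C_p\|\tilde w\|_p$. By (1.3), $\|a_k\|\le\theta\|z_k-\tilde w_k\|$, so that $(1-\theta)\|\tilde w\|_p\le\|w\|_p+\theta\|z\|_p$. These two estimates give (2.8).

**Remark 2.3-** For $\theta=0$ and $p\ge2$, the constant in (2.7) is optimal within a factor $3$. Indeed, Lemma 1.6 with $n=\lceil e^p\rceil$ gives $\|z\|_p\ge\delta\sqrt{p/2}$ and $\|w\|_p=\delta n^{1/p}\le3\delta$.

**Corollary 2.1-** Let $E:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $z_0\in\partial E(u_0)$. Let $1<p<\infty$, $0<t_*<\infty$ and $w\in L^p(0,t_*;H)$. Then there is a unique $u\in W^{1,p}(0,t_*;H)$ with

$$u'(t)+\partial E(u(t))\ni w(t)\quad\text{a.e.},\qquad u(0)=u_0.$$

The selection $z=w-u'$ of $\partial E(u)$ satisfies

$$\|z-z_0\|_{L^p}\le C_p\|w-z_0\|_{L^p}.$$

**Proof-** Uniqueness follows from monotonicity. Replacing $E$ by $E-\langle z_0,\cdot\rangle$ and $w$ by $w-z_0$, we may assume that $z_0=0$.

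Use (1.2) with $G=0$, $j=E$ and $\rho=t_*/n$, taking for $w_k$ the mean of $w$ on $((k-1)\rho,k\rho]$. Let $u^\rho,w^\rho,z^\rho$ be the corresponding step functions. Then $w^\rho\to w$ in $L^p$, and Theorem 2.3 gives $\|z^\rho\|_{L^p}\le C_p\|w\|_{L^p}$.

For a maximal monotone operator and an initial value in its domain, implicit Euler approximations converge uniformly to a continuous function when the step tends to zero and the right sides converge in $L^1$ [1, Section 4.1]. Thus $u^\rho\to u$ uniformly. Along a subsequence, $z^\rho\rightharpoonup z$ in $L^p$, and $z$ obeys the same bound. Summing (1.3) and passing to the limit gives $u(t)=u_0+\int_0^t(w-z)$.

For every $v$, every $q\in\partial E(v)$ and every interval $J\subset(0,t_*)$, the inequality $\int_J\langle z^\rho-q,u^\rho-v\rangle\ge0$ passes to the limit. At each Lebesgue point $t$ of $z$ we therefore have $\langle z(t)-q,u(t)-v\rangle\ge0$ for all such pairs $(v,q)$. Maximal monotonicity gives $z(t)\in\partial E(u(t))$, as required.

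## REFERENCES

1. V. Barbu, Nonlinear Differential Equations of Monotone Types in Banach Spaces; Springer, New York, 2010.
2. H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces; 2nd ed., Springer, Cham, 2017.
3. S. Blunck, Maximal regularity of discrete and continuous time evolution equations; Studia Math. 146, 157-176, 2001.
4. M. Bravo, R. Cominetti and M. Pavez-Signé, Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces; Math. Program. 175, 241-262, 2019.
5. H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert; North-Holland, Amsterdam, 1973.
6. L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine; Rend. Sem. Mat. Univ. Padova 34, 205-223, 1964.
7. A. M. Garsia, On a convex function inequality for martingales; Ann. Probab. 1, 171-174, 1973.
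8. N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent; Proc. Mach. Learn. Res. 99, 1579-1613, 2019.
9. L. W. Liu and Y. Q. Li, On generalized set-valued variational inclusions; J. Math. Anal. Appl. 261, 231-240, 2001.
10. S. B. Nadler, Multi-valued contraction mappings; Pacific J. Math. 30, 475-488, 1969.
11. Salahuddin, Projection methods for quasi-variational inequalities; Math. Comput. Appl. 9(2), 125-131, 2004.
12. M. Schmidt, N. Le Roux and F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization; Adv. Neural Inf. Process. Syst. 24, 2011.
13. O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes; Proc. Mach. Learn. Res. 28, 71-79, 2013.
14. M. V. Solodov and S. K. Zavriev, Error stability properties of generalized gradient-type algorithms; J. Optim. Theory Appl. 98, 663-680, 1998.
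15. F. Stonyakin, I. Kuruzov and B. Polyak, Stopping rules for gradient methods for non-convex problems with additive noise in gradient; J. Optim. Theory Appl. 198, 531-551, 2023.
16. M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods; arXiv:2307.11134, 2023.
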